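# Automatic decomposition of linear systems into planar subsystems with separable invariant sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional control synthesis needs a splitting of the system into small subsystems that admit local invariant sets. We ask how much is lost when this splitting is obtained by global state feedback and a linear change of coordinates, with no added states. Consider a linear system with $n$ states, at most $n$ inputs and symmetric convex constraints, for which some controller contracts a symmetric convex set by a factor $1-\gamma$. We split it into subsystems of dimension at most two with a separable controlled invariant set, while the set and the tolerated disturbance shrink by a factor of at most $\exp(O(\gamma^{-2}\log^2(2n/\gamma)))$. For fixed $\gamma$ this is quasi-polynomial in $n$, whereas the Jordan and Schur forms can lose an exponential factor. The loss is also bounded by a polynomial in $n$, $1/\gamma$ and the inverse distance to uncontrollability. The main tool is a substitute for the Jordan form: for a fixed allowed increase in norm, every real matrix is similar, with quasi-polynomial condition number, to a nearly block diagonal matrix with blocks of logarithmic size.

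## I. Introduction

The cost of correct-by-construction control synthesis grows quickly with the state dimension. One remedy is to give each subsystem its own invariant set, robust to the effect of the others, so that local controllers can be designed independently. Nilsson and Ozay [1] compute such *separable* invariant sets for a given splitting into subsystems. Related approaches also take the splitting as given [2], [3].

Among the directions left open in [1] is the automatic decomposition of a system into subsystems that admit local invariant sets. In this paper we study this question when the coordinates may be chosen freely. Existence is then classical, since a stable matrix becomes block diagonally dominant when its real Schur or Jordan form is rescaled (see [4, Lemma 5.6.10] and [5]). However, the resulting bound on the condition number is $(n/\gamma)^{O(n)}$, where $\gamma$ is the stability margin. Under constraints, this can mean an exponentially thin invariant set that tolerates only exponentially small disturbances. The same issue concerns the linearly transformed hyper boxes of [6].

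The search for a well-conditioned replacement of the Jordan form has a long history [7]. The closest results are on the approximate diagonalization problem of Davies [8]. Banks, Kulkarni, Mukherjee and Srivastava [9] showed that if $\|A\|\le1$, then some $A+E$ with $\|E\|\le\delta$ has an eigenvector matrix $T$ with condition number $O(n^{3/2}/\delta)$. They also showed that the exponent of $\delta$ is optimal. See [10] for real perturbations and [11] for algorithms. These results do not give invariant sets for $A$. Invariance requires the error to be small in the *new* coordinates, and the bound obtained on $\|T^{-1}ET\|$ is $O(n^{3/2})$ for every $\delta$. To our knowledge, no subexponential bound on the conditioning was known when $A$ itself must be transformed.

We prove a quasi-polynomial bound for every fixed stability margin. The construction has three steps:

1. We find inside the system a bank of delay lines that feeds all of its badly conditioned directions.
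2. We nearly diagonalize the remaining dynamics by a small random feedback through the outputs of these lines.
3. We realize this feedback by a change of coordinates along the lines, so that no actuator is needed.

The resulting subsystems are in general coupled in cycles, and the circular assume-guarantee reasoning of [1] is needed to certify them.

Section II contains notation and three lemmas. The decomposition problem is posed in Section III. Section IV states the results and their limitations, Section V gives two examples, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb B$ for the unit ball, $\oplus$ for the Minkowski sum, and $\operatorname{cond}(T)=\|T\|\|T^{-1}\|$. The letter $c$ denotes absolute constants whose value may change. Matrices with no rows or no columns are allowed.

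The $m\times m$ matrix $S_m$ has ones just below the diagonal and zeros elsewhere. A *modal* matrix is a real block diagonal matrix whose blocks are scalars or multiples of $2\times2$ rotations. A pair $(A,C)$ *has margin $\mu$ outside area $a$* if
$$\|v\,[\lambda I-A,\ C]\|\ge\mu\|v\|\quad\text{for all complex row vectors } v$$
holds for all $\lambda\in\mathbb C$ outside a set of area at most $a$.

The first lemma nearly diagonalizes a matrix by a small feedback. Its proof adapts the anti-concentration and pseudospectral arguments of [9]–[12].

**Lemma 1.** For all $n\ge1$ and $\varepsilon\in(0,\frac12]$ there are $a\in(0,\frac12]$ and $G\ge1$, with $1/a,\,G\le(n/\varepsilon)^c$, that have the following property. Let $A,C$ be real matrices with at most $n$ rows and columns and $\|A\|,\|C\|\le1$. Suppose that $(A,C)$ has margin $\mu\in(0,1]$ outside area $a$. Then there are real matrices $F,T$ and a modal matrix $D$ such that
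$$\|F\|\le\varepsilon,\qquad \|T^{-1}(A+CF)T-D\|\le\varepsilon,\qquad \|D\|\le\|A\|+\varepsilon,$$
$$\|T\|\le G,\qquad \|T^{-1}C\|\le1,\qquad \|T^{-1}\|\le1/\mu .$$

It is essential that $G$ does not depend on $\mu$. However badly conditioned $T$ is, the product $\|T\|\|T^{-1}C\|$ stays polynomial.

For the next two lemmas, fix $\gamma,\eta,a\in(0,\frac12]$ and an integer $m\ge1$, and let
$$N=\lceil 6\gamma^{-1}(m+\log(4/\eta))\rceil .$$
The first of them is a standard type of estimate on the propagation of smallness.

**Lemma 2.** There is $\theta\in(0,1)$ with $\log(1/\theta)\le cN\log(N/a)$ such that the following holds. Let $\phi(\lambda)=\sum_{t\ge0}\phi_t\lambda^t$ have vector coefficients with $\sum_t\|\phi_t\|^2\le1$. If $\|\phi(\lambda)\|\le\theta$ on a subset of $\{|\lambda|\le1-\gamma/2\}$ of area at least $a/4$, then $\sum_{t<m}\|\phi_t\|^2\le\eta^2$.

The last lemma extracts the delay lines.

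**Lemma 3.** Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|\le1-\gamma$. There are an integer $k\ge0$ with $km\le n$, a real matrix $T_1$ and $\mu\in(0,1]$ such that
$$\log\operatorname{cond}(T_1),\ \log(1/\mu)\le cN\log(nN/a)$$
and $T_1^{-1}AT_1=A_0+E$, with the following structure. In the variables $(\xi_1,\dots,\xi_m,y)\in(\mathbb R^k)^m\times\mathbb R^{n-km}$, the matrix $A_0$ describes the system
$$\xi_1^+=0,\qquad \xi_{j+1}^+=\xi_j,\qquad y^+=A'y+C\xi_m . \tag{1}$$
Here $\|A'\|,\|C\|\le1$, and $(A',C)$ has margin $\mu$ outside area $a$. The rows of $E$ that belong to $y$ are zero, and $\|E\|\le4\eta$.

## III. Problem formulation

Consider the system
$$x^+=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^q,\quad 0\le q\le n. \tag{2}$$
No sparsity is assumed. A *body* is a compact convex set with nonempty interior that is symmetric about the origin. We assume that $\mathcal U$ is a body, and that there are a body $\mathcal X$ inside the state constraints and $\gamma\in(0,1)$ with
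$$\forall x\in\mathcal X\ \ \exists u\in\mathcal U:\quad Ax+Bu\in(1-\gamma)\mathcal X. \tag{3}$$
Equivalently, $\mathcal X$ is robustly controlled invariant for disturbances in $\gamma\mathcal X$. The controller in (3) may be nonlinear.

**Problem 1.** Find an invertible $T$, a gain $K$ and an injective $R$ such that the substitution $x=Tz$, $u=Kx+Rv$, $d=Te$ turns (2) into
$$z_i^+=\sum_jA_{ij}z_j+B_iv_i+e_i, \tag{4}$$
where the $z_i$ partition $z$ and the $v_i$, some possibly empty, partition $v$. Find also bodies $\mathcal Z_i,\mathcal V_i,\mathcal E_i$, with products $\mathcal Z,\mathcal V,\mathcal E$, and a number $\kappa$ such that the following hold.

1. *Separable invariance:* for each $i$,
$$\forall z_i\in\mathcal Z_i\ \ \exists v_i\in\mathcal V_i\ \ \forall z_j\in\mathcal Z_j\,(j\ne i)\ \ \forall e_i\in\mathcal E_i:\quad z_i^+\in\mathcal Z_i .$$
2. *Constraints:* $T\mathcal Z\subset\mathcal X$ and $KT\mathcal Z\oplus R\mathcal V\subset\mathcal U$.
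3. *Loss at most $\kappa$:* $\mathcal X\subset\kappa T\mathcal E$ and $B\mathcal U\subset\kappa BR\mathcal V\oplus\gamma\mathcal X$.

The model (4) and the first condition are those of [1]. By symmetry and convexity, that condition forces $\mathcal E_i\subset\mathcal Z_i$. Hence
$$\kappa^{-1}\mathcal X\subset T\mathcal Z\subset\mathcal X. \tag{5}$$
Likewise, any symmetric convex disturbance set tolerated by $\mathcal X$ lies in $\mathcal X$, so the decomposed system tolerates $1/\kappa$ times that set. The last inclusion in the third condition allows an input direction to be discarded only if its effect is within the margin $\gamma\mathcal X$.

We want both the subsystems and the loss to be small.

## IV. Main results

### A. A well-conditioned normal form

**Theorem 1.** Let $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, let $\gamma,\varepsilon\in(0,1)$, and put $\Lambda=\log(2n/(\gamma\varepsilon))$. There are real matrices $T$ and $J$ such that
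$$\|T^{-1}AT-J\|\le\varepsilon,\qquad \|J\|\le1+\gamma,\qquad \operatorname{cond}(T)\le\exp(c\gamma^{-2}\Lambda^2),$$
and $J$ is the direct sum of a modal matrix and copies of a multiple of $S_m$, where $m\le c\Lambda/\gamma$.

*Proof:* See Appendix D.

**Remark 1.** The matrix $A$ is not perturbed, and the error is measured after the change of coordinates. For fixed $\gamma$ and $\varepsilon$ an inverse power of $n$, every linear system is therefore a weakly coupled network of subsystems of dimension $O(\log n)$, in coordinates of condition number $n^{O(\log n)}$.

### B. Using the normal form for decomposition

By John's theorem [13], we may choose state and input coordinates in which $\mathcal X$ and $\mathcal U$ each contain $\mathbb B$ and lie in $\sqrt n\,\mathbb B$. In these coordinates, let $\mu\in[0,1]$ be the largest number such that $\|v[\lambda I-A,\ B]\|\ge\mu\|v\|$ for all $v$ and all $\lambda\in\mathbb C$. This is the distance to uncontrollability [14], capped at one.

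**Theorem 2.** Under (3), Problem 1 has a solution in which every subsystem has dimension at most two, every $\mathcal Z_i$ is an interval or a disk, and
$$\kappa\le\min\Big\{\exp\big(c\gamma^{-2}\log^2(2n/\gamma)\big),\ \ (2n/\gamma)^c\mu^{-2}\Big\}.$$
The second term is read as $\infty$ when $\mu=0$.

*Proof:* See Appendix E.

**Remark 2.** Each retained input drives its own scalar subsystem, and the other subsystems are unactuated. The local controllers can be designed or replaced independently. As long as each one keeps $v_i\in\mathcal V_i$ and $z_i\in\mathcal Z_i$, the original state and input constraints hold.

### C. Discussion about conservativeness

A polynomial loss is unavoidable. Let $\mathcal X=\mathbb B$ and suppose that there are $p$ subsystems. Let $x_i$ be the image under $T$ of a vector whose only nonzero block lies on the boundary of $\mathcal Z_i$. By (5), $\|x_i\|\ge1/\kappa$ and $\|\sum_i\pm x_i\|\le1$ for all signs. Averaging the squared norm over the signs gives $\kappa\ge\sqrt p$. For subsystems of dimension at most two, this is at least $\sqrt{n/2}$.

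The results have three limitations.

- The first bound in Theorem 2 is quasi-polynomial only when $1/\gamma$ is at most polylogarithmic in $n$. For systems that are both very slow and nearly uncontrollable, we do not improve on the Schur form.
- The constants have not been optimized.
- The matrices $T$ and $K$ are generally dense. The decomposition reduces the dimension of the local sets, but it does not reduce communication.

## V. Examples

### A. Invariant hyper boxes

Fix $\rho<1/\sqrt2$ and let $\|A\|\le\rho$. Write $\|\cdot\|_\infty$ for the maximum absolute row sum. The matrix $J$ of Theorem 1 satisfies $\|J\|_\infty\le\sqrt2\|J\|$. Applying the theorem to $A/\rho$ gives
$$\|T^{-1}AT\|_\infty\le\rho\big(\sqrt2(1+\gamma)+\sqrt n\,\varepsilon\big),$$
which is less than one when $\gamma$ and $\sqrt n\,\varepsilon$ are small constants. Thus $A$ has an invariant linearly transformed hyper box, as sought in [6], with $\operatorname{cond}(T)\le\exp(O(\log^22n))$.

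The threshold $1/\sqrt2$ cannot be raised, for a classical reason. A nonreal eigenvalue $\lambda$ of a real $2\times2$ matrix $M$ satisfies
$$|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|\le\tfrac12(|M_{11}|+|M_{22}|)+\sqrt{|M_{12}M_{21}|}\le\|M\|_\infty .$$
So a rotation by $\pi/4$ scaled by $\rho>1/\sqrt2$ has no invariant parallelogram. Planar subsystems are therefore needed in Theorem 2.

### B. A system that needs cyclic coupling

Let $\alpha=0.99$, $n\ge2$, $q=0$, $\mathcal X=\mathbb B$ and
$$A=\alpha(\alpha I+S_n)(I+\alpha S_n)^{-1}.$$
We have $\|(I+\alpha S_n)x\|^2-\|(\alpha I+S_n)x\|^2=(1-\alpha^2)(\|x\|^2-\|S_nx\|^2)\ge0$. Hence $\|A\|\le\alpha$, and Theorem 2 gives a loss of $n^{O(\log n)}$.

Now take any solution with subsystems of dimension at most two in which $M=T^{-1}AT$ is block triangular, as it is for the Jordan and Schur forms. Measure operators in the norms with unit balls $\mathcal Z_i$ and $\mathcal Z$, denoted $|\cdot|$.

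The only eigenvalue of $A$ is $\alpha^2$, so $M_{ii}=\alpha^2I+N_i$ with $N_i^2=0$. Invariance gives $|M_{ii}^{50}|\le1$, and thus
$$|N_i|\le\frac{1+\alpha^{100}}{50\,\alpha^{98}}<0.08,\qquad |I-M_{ii}|\le0.1 .$$
Let $\mathcal W_i=\bigoplus_{j\ne i}M_{ij}\mathcal Z_j$. Then
$$\mathcal Z_i\oplus\mathcal W_i\subset M_{ii}\mathcal Z_i\oplus0.1\mathcal Z_i\oplus\mathcal W_i\subset1.1\mathcal Z_i,$$
so $\mathcal W_i\subset0.1\mathcal Z_i$. It follows that $|I-M|\le0.2$ and $|M^{-1}|\le1.25$. By (5), $\|A^{-1}\|\le1.25\kappa$.

The lower left entry of $A^{-1}$ has modulus $(1-\alpha^2)\alpha^{-n-1}$. Therefore $\kappa\ge0.01\cdot1.01^n$ for every such triangular decomposition.

## VI. Conclusions

We showed that a linear system with symmetric convex constraints and a contractive set can be decomposed into subsystems of dimension at most two with local invariant sets, without adding states. The loss is quasi-polynomial in the dimension for a fixed contraction rate. It is polynomial when the contraction margin and the distance to uncontrollability are at least inverse polynomial.

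Three questions remain open: whether the loss is always polynomial for fixed $\gamma$, whether its dependence on $1/\gamma$ can be made quasi-polynomial, and whether $T$ can be chosen sparse when the system is sparse.

## Appendix

We use the following fact twice. If $g$ is a standard real Gaussian vector, $h$ is a complex unit vector and $\zeta\in\mathbb C$, then
$$\Pr\big(|\zeta+h^Tg|\le s\big)\le2s. \tag{6}$$
Indeed, $\operatorname{Re}h$ or $\operatorname{Im}h$ has norm at least $1/\sqrt2$, and the corresponding part of $h^Tg$ has density at most one.

### A. Proof of Lemma 1

Set
$$\ell=\frac{\varepsilon}{4n},\quad a=\frac{\ell^2}{64n^4},\quad s=\frac{\varepsilon}{2n},\quad t=\frac{36\pi n}{sa},\quad G_0=t\sqrt n,\quad G=3nG_0 .$$

*Choice of $F$.* Let $F=s\Gamma$, where $\Gamma$ has independent standard real Gaussian entries. Markov's inequality for the squared Frobenius norm gives $\Pr(\|F\|>\varepsilon)\le1/4$. Put $M=A+CF$ and $\mathcal R(\lambda)=(\lambda I-M)^{-1}$.

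Fix $\lambda$ outside the spectrum of $A$, and let $H=(\lambda I-A)^{-1}C$. Almost surely $I-FH$ is invertible, and $\mathcal R(\lambda)C=H(I-FH)^{-1}$. Let $u\ne0$ be annihilated by all rows of $I-FH$ except the $j$th. We may choose $u$ independently of the $j$th row $\Gamma_j$ of $\Gamma$. The $j$th column of $\mathcal R(\lambda)C$ is
$$\frac{Hu}{u_j-s\Gamma_jHu}.$$
By (6), its norm exceeds $t$ with probability at most $2/(st)$. Thus $\Pr(\|\mathcal R(\lambda)C\|>G_0)\le2n/(st)$.

By Fubini's theorem, the set of $|\lambda|\le3$ with $\|\mathcal R(\lambda)C\|>G_0$ has expected area at most $a/2$. Its area exceeds $a$ with probability at most $1/2$. We fix an $F$ with $\|F\|\le\varepsilon$ for which the area is at most $a$.

Suppose that both $\|\mathcal R(\lambda)C\|\le G_0$ and the margin inequality hold at $\lambda$. Every unit vector $x$ can then be written as
$$x=(\lambda I-A)x_1+Cx_2=(\lambda I-M)x_1+C(x_2+Fx_1),\qquad\|x_1\|,\|x_2\|\le1/\mu .$$
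So $\|\mathcal R(\lambda)\|\le(1+2G_0)/\mu$. With $\hat C=[C,\ \mu I]$, we conclude that
$$\|\mathcal R(\lambda)\hat C\|\le4G_0\quad\text{for }|\lambda|\le3\text{ outside a set of area at most }2a. \tag{7}$$

*A bound away from the spectrum.* Let $|\lambda_0|\le2$ be at distance at least $\ell$ from all eigenvalues of $M$. We claim that
$$\|\mathcal R(\lambda_0)\hat C\|\le16G_0. \tag{8}$$
Let $\chi$ be the characteristic polynomial of $M$, and let $\Delta$ be the closed disk about $\lambda_0$ of radius $r=\ell/(2n)$. On $\Delta$ we have $|\chi(\lambda)/\chi(\lambda_0)|\le(1+\frac1{2n})^n\le2$. For unit vectors $x_1,x_2$, the function
$$f(\lambda)=x_1^*\mathcal R(\lambda)\hat Cx_2\;\chi(\lambda)/\chi(\lambda_0)$$
is a polynomial of degree less than $n$.

Let $f_{\max}$ be its maximum modulus on $\Delta$. Bernstein's inequality gives $|f'|\le nf_{\max}/r$ on $\Delta$. Hence $|f|\ge f_{\max}/2$ at all points of $\Delta$ within $r/(2n)$ of a maximizer. These points include a disk of radius $r/(4n)$, whose area is $\pi a>2a$. So (7) applies at one of them, and $f_{\max}\le16G_0$. This proves (8).

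*Choice of $T$.* Form the union of the closed disks of radius $\ell$ about the eigenvalues of $M$. Each component $\mathcal K$ has diameter at most $2n\ell=\varepsilon/2$ and boundary length at most $2\pi n\ell$, and (8) holds on its boundary.

If $\mathcal K\ne\bar{\mathcal K}$, let $\lambda_{\mathcal K}$ be an eigenvalue in $\mathcal K$, with conjugate choices for conjugate components. Otherwise let $\lambda_{\mathcal K}$ be the real part of an eigenvalue in $\mathcal K$. In both cases $|\lambda_{\mathcal K}|\le\|A\|+\varepsilon$, and $|\lambda-\lambda_{\mathcal K}|\le\varepsilon/2$ on $\mathcal K$.

Let $\Pi_{\mathcal K}$ be the spectral projector of $M$ for $\mathcal K$, and put $M_{\mathcal K}=(M-\lambda_{\mathcal K}I)/\varepsilon$. Cauchy's formula on $\partial\mathcal K$ gives $\|M_{\mathcal K}^j\Pi_{\mathcal K}\hat C\|\le2G_0\,2^{-j}$. Therefore
$$Q_{\mathcal K}=\sum_{j\ge0}(M_{\mathcal K}^j\Pi_{\mathcal K}\hat C)(M_{\mathcal K}^j\Pi_{\mathcal K}\hat C)^*$$
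has norm at most $9G_0^2$. Its range equals that of $\Pi_{\mathcal K}$, since $\hat C$ is onto.

Write $Q_{\mathcal K}=T_{\mathcal K}T_{\mathcal K}^*$ with $T_{\mathcal K}$ injective and $T_{\bar{\mathcal K}}=\bar T_{\mathcal K}$. Multiply the identity
$$Q_{\mathcal K}=(\Pi_{\mathcal K}\hat C)(\Pi_{\mathcal K}\hat C)^*+M_{\mathcal K}Q_{\mathcal K}M_{\mathcal K}^*$$
on the left by the pseudoinverse $T_{\mathcal K}^\dagger$ and on the right by its adjoint. This shows that
$$\|T_{\mathcal K}^\dagger\Pi_{\mathcal K}\hat C\|\le1,\qquad\|T_{\mathcal K}^\dagger M_{\mathcal K}T_{\mathcal K}\|\le1 .$$

Let $T$ have block columns $\sqrt n\,T_{\mathcal K}$. Its inverse has block rows $T_{\mathcal K}^\dagger\Pi_{\mathcal K}/\sqrt n$. There are at most $n$ components, so $\|T\|\le G$ and $\|T^{-1}\hat C\|\le1$. The latter gives both bounds on $T^{-1}$. Moreover, $T^{-1}MT$ is block diagonal, and its blocks are within $\varepsilon$ of $\lambda_{\mathcal K}I$.

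Finally, for each pair $\mathcal K\ne\bar{\mathcal K}$, replace $[T_{\mathcal K},\bar T_{\mathcal K}]$ by $\sqrt2\,[\operatorname{Re}T_{\mathcal K},\operatorname{Im}T_{\mathcal K}]$ and reorder the columns. This multiplies $T$ on the right by a unitary matrix. It makes $T$ real and turns the blocks $\lambda_{\mathcal K}I$ into a modal matrix $D$. ∎

### B. Proof of Lemma 2

Let $h=\sqrt{a/(4\pi N)}$ and $\theta=\eta(h/2)^N/(2N)$. Fewer than $N$ disks of radius $h$ cannot cover the given set. So it contains points $\lambda_1,\dots,\lambda_N$ at mutual distance at least $h$.

The Lagrange interpolant $p$ of $\phi$ at these points satisfies $\|p(\lambda)\|\le N\theta(2/h)^N=\eta/2$ for $|\lambda|\le1$. Its coefficient sequence thus has $\ell^2$ norm at most $\eta/2$. Write
$$\phi-p=bg,\qquad b(\lambda)=\prod_{i=1}^N\frac{\lambda-\lambda_i}{1-\bar\lambda_i\lambda}.$$
Since $|b|=1$ on the unit circle, $g$ has Hardy space norm at most $2$.

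On $|\lambda|=1/2$, the $i$th factor of $b$ has modulus at most $(|\lambda_i|+\frac12)/(1+\frac12|\lambda_i|)\le1-\gamma/6$. By Parseval's identity on that circle, the first $m$ coefficients of $bg$ have $\ell^2$ norm at most $2^m\cdot2e^{-N\gamma/6}\le\eta/2$. Adding the two bounds proves the lemma. ∎

### C. Proof of Lemma 3

Take $\theta$ from Lemma 2, and set $\beta=a/(32\pi n^{5/2})$ and $\delta=\beta\gamma^2\theta/5$.

*The number of delay lines.* Let $\Omega_j$ be the set of $\lambda$ at which $\lambda I-A$ has at least $j$ singular values that are at most $\delta$. Then $\Omega_0=\mathbb C$, $\Omega_{n+1}=\emptyset$, and $\Omega_j\subset\{|\lambda|\le1-\gamma/2\}$ for $j\ge1$. Let $k$ be the largest index for which $\Omega_k$ has area at least $a/2$.

Let $Y(\lambda)$ be a measurable choice of $k\times n$ matrix whose orthonormal rows are left singular vectors for the $k$ smallest singular values of $\lambda I-A$. We claim that some real $n\times k$ matrix $V$ with $\|V\|\le1$ satisfies
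$$\|(Y(\lambda)V)^{-1}\|\le1/\beta\quad\text{for }|\lambda|\le1\text{ outside a set of area at most }a/4. \tag{9}$$

Take $V=\Gamma/(2n)$ with $\Gamma$ standard Gaussian, so that $\Pr(\|V\|>1)\le1/4$. Let $\Gamma^j$ be the $j$th column of $\Gamma$. The $j$th row of $(Y\Gamma)^{-1}$ is $u^*/(u^*Y\Gamma^j)$, where $u$ is a unit vector orthogonal to the other columns of $Y\Gamma$. By (6), some row has norm above $16\pi n/a$ with probability at most $a/(8\pi)$. The expected exceptional area in (9) is therefore at most $a/8$, and Markov's inequality proves the claim.

*Margin of $(A,V)$.* Let $|\lambda|\le1$ lie outside $\Omega_{k+1}$ and satisfy (9). Split a unit row vector as $w=w_1+w_2$, with $w_1$ in the row space of $Y(\lambda)$ and $w_2$ orthogonal to it.

- If $\|w_2\|\ge\beta/4$, then $\|w(\lambda I-A)\|\ge\delta\|w_2\|\ge\beta\delta/4$.
- Otherwise $\|wV\|\ge\beta\|w_1\|-\|w_2\|\ge\beta/4$.

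For $|\lambda|>1$ we have $\|w(\lambda I-A)\|\ge\gamma$. Since $\Omega_{k+1}$ has area less than $a/2$, it follows that
$$(A,V)\text{ has margin }\beta\delta/4\text{ outside area }a. \tag{10}$$

*The state nearly determines the last $m$ inputs through $V$.* On pairs of real square-summable sequences, define
$$\Phi(\phi,\psi)=\sum_{t\ge0}A^t(V\phi_t+\delta\psi_t),\qquad P(\phi,\psi)=(\phi_0,\dots,\phi_{m-1}).$$
We claim that
$$\|P(\phi,\psi)\|\le\eta\quad\text{for every unit vector }(\phi,\psi)\in\ker\Phi. \tag{11}$$
This is trivial if $k=0$. Otherwise let $\lambda\in\Omega_k$ and $Y=Y(\lambda)$. Then $\|Y(\lambda I-A)\|\le\delta$, and so $\|Y(\lambda^tI-A^t)\|\le\delta t(1-\gamma/2)^{t-1}$. With $\phi(\lambda)=\sum_t\phi_t\lambda^t$, the equation $\Phi(\phi,\psi)=0$ gives
$$YV\phi(\lambda)=\sum_tY(\lambda^tI-A^t)V\phi_t-\delta Y\sum_tA^t\psi_t .$$
The right side has norm at most $4\delta/\gamma^2+\delta/\gamma\le\beta\theta$. By (9), $\|\phi(\lambda)\|\le\theta$ on a subset of $\Omega_k$ of area at least $a/4$. Lemma 2 now yields (11).

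*Coordinates.* We pass to input-normal form. Let $W=(\Phi\Phi^*)^{1/2}$, so that $\delta I\preceq W\preceq(2/\gamma)I$. Put
$$\tilde A=W^{-1}AW,\qquad\tilde V=W^{-1}V,\qquad\tilde\Phi=W^{-1}\Phi .$$
Then $\tilde\Phi\tilde\Phi^*=I$ and $\tilde A\tilde\Phi=\tilde\Phi\mathsf S$, where $\mathsf S$ is the right shift of sequences. In particular $\|\tilde A\|\le1$.

Let $\Psi=\tilde\Phi P^*=[\tilde V,\tilde A\tilde V,\dots,\tilde A^{m-1}\tilde V]$, which has norm at most one. Since $I-\tilde\Phi^*\tilde\Phi$ is the orthogonal projector onto $\ker\Phi$, (11) gives
$$\|P-\Psi^T\tilde\Phi\|\le\eta,\qquad\|I-\Psi^T\Psi\|\le\eta^2 .$$
So $\Psi$ is injective and $km\le n$. The matrix $L=(\Psi^T\Psi)^{-1}\Psi^T$ is within $\eta^2/(1-\eta^2)\le\eta$ of $\Psi^T$. Hence $\|L\tilde\Phi-P\|\le2\eta$.

Let $S=S_m\otimes I_k$. Since $P\mathsf S=SP$, we have
$$(L\tilde A-SL)\tilde\Phi=(L\tilde\Phi-P)\mathsf S-S(L\tilde\Phi-P).$$
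Multiplying on the right by $\tilde\Phi^*$ gives $\|L\tilde A-SL\|\le4\eta$.

Let the columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $\Psi$. The matrix $[\Psi,U]$ has norm at most one. Its inverse has block rows $L$ and $U^T$ and norm at most two. Set $T_1=W[\Psi,U]$, so that $\|T_1\|\le2/\gamma$ and $\|T_1^{-1}\|\le2/\delta$. The two block rows of $T_1^{-1}AT_1$ are
$$[S,\ 0]+(L\tilde A-SL)[\Psi,U]\qquad\text{and}\qquad[0,\dots,0,\ C,\ A'],$$
where $C=U^T\tilde A^m\tilde V$ and $A'=U^T\tilde AU$. This is the required form, with the required norm bounds.

*Margin of $(A',C)$.* For a unit row vector $v$, put $w=vU^TW^{-1}$. Then $\|w\|\ge\gamma/2$, $wV=0$, and
$$w(\lambda I-A)T_1=[0,\dots,0,\ -vC,\ v(\lambda I-A')].$$
By (10), $(A',C)$ has margin $\mu=\beta\gamma\delta^2/16$ outside area $a$. The bounds on $\operatorname{cond}(T_1)$ and $1/\mu$ follow from the bound on $\theta$. ∎

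### D. Proof of Theorem 1

*Parameters.* Put $\gamma_1=\gamma/3$, $w=1+\gamma_1$ and $\varepsilon_1=\gamma_1\varepsilon/(30n)$. Take $a$ and $G$ from Lemma 1 for $n$ and $\varepsilon_1$. Let $m$ be the least integer with $w^m\ge G/\varepsilon_1$, and let $\eta=\varepsilon_1w^{-m}$. Then
$$\log G,\ \log(1/a),\ \log(1/\eta)\le c\Lambda,\qquad m\le c\Lambda/\gamma,\qquad N\le c\Lambda/\gamma^2 .$$

Apply Lemma 3 to $(1-\gamma_1)A$ with parameters $\gamma_1,\eta,a,m$. We obtain $T_1$, the form $A_0+E$, and a margin $\mu$, with
$$\log\operatorname{cond}(T_1),\ \log(1/\mu)\le c\Lambda^2/\gamma^2 .$$
Apply Lemma 1 to $(A',C)$ to obtain $F$, $T_2$ and $D$. The choice of parameters is not circular, because $G$ does not depend on $\mu$.

If $k=0$, then $T=T_1T_2$ brings $(1-\gamma_1)A$ to within $\varepsilon_1$ of $J_1=D$, and we go to the last step. Otherwise $m\le n$.

*Absorbing the feedback.* The following substitution is of backstepping type. Write $x=(\xi_1,\dots,\xi_m,y)$ and $\Pi x=y$. By (1), $\Pi A_0^j$ consists of $m+1$ blocks of norm at most one, so $\|\Pi A_0^j\|\le\sqrt{2n}$. Define
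$$\zeta_j=\xi_j-F\Pi A_0^{m-j}x,\qquad j=1,\dots,m .$$
The map $x\mapsto(\zeta,y)$ differs from the identity by at most $2n\varepsilon_1\le\frac12$ in norm. Since $\xi_m=\zeta_m+Fy$, the dynamics $x^+=A_0x$ become
$$\zeta_1^+=-F\Pi A_0^mx,\qquad\zeta_{j+1}^+=\zeta_j,\qquad y^+=(A'+CF)y+C\zeta_m .$$
The term $Ex$ adds a vector of norm at most $6\eta\|x\|$ to $\zeta^+$, and adds nothing to $y^+$.

*Scaling.* Let $\tilde\zeta_j=w^j\zeta_j$ and $\tilde y=GT_2^{-1}y$. Since $\|T_2\|\le G$, we have
$$\|x\|\le2\|(\zeta,y)\|\le2\|(\tilde\zeta,\tilde y)\| .$$
In these variables, the dynamics are given by $J_1=\operatorname{blkdiag}(wS_m\otimes I_k,\ D)$ plus four error terms:

| Source of the error | Bound on its operator norm |
|---|---|
| $-wF\Pi A_0^mx$ in $\tilde\zeta_1^+$ | $2w\varepsilon_1\sqrt{2n}\le6n\varepsilon_1$ |
| $Ex$ in $\tilde\zeta^+$ | $12\eta w^m=12\varepsilon_1$ |
| $T_2^{-1}(A'+CF)T_2-D$ in $\tilde y^+$ | $\varepsilon_1$ |
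| $Gw^{-m}T_2^{-1}C\tilde\zeta_m$ in $\tilde y^+$ | $Gw^{-m}\le\varepsilon_1$ |

Their sum is at most $20n\varepsilon_1$. The composition $T$ of the three changes of variables satisfies
$$\operatorname{cond}(T)\le3\operatorname{cond}(T_1)\max\{w^m,\ G/\mu\}\le\exp(c\Lambda^2/\gamma^2).$$
After a permutation of the coordinates, $S_m\otimes I_k$ is a direct sum of $k$ copies of $S_m$.

*Conclusion.* Let $J=J_1/(1-\gamma_1)$. Since $\|D\|\le1+\varepsilon_1\le w$, we get
$$\|J\|\le\frac{1+\gamma_1}{1-\gamma_1}\le1+\gamma,\qquad\|T^{-1}AT-J\|\le30n\varepsilon_1\le\varepsilon .\qquad∎$$

### E. Proof of Theorem 2

*Reduction to a linear feedback.* We start in the coordinates of Section IV-B and put $r=1-\gamma/2$. By (3) and homogeneity, every $x_0\in\mathbb B$ has an undisturbed trajectory with $x_t\in(1-\gamma)^t\mathcal X$ and $u_t\in(1-\gamma)^t\mathcal U$. Along it,
$$\sum_tr^{-2t}(\|x_t\|^2+\|u_t\|^2)\le4n/\gamma .$$
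The linear quadratic regulator for this cost therefore has a value matrix $I\preceq P\preceq(4n/\gamma)I$. Its gain $K_0$ satisfies
$$P=I+K_0^TK_0+r^{-2}A_K^TPA_K,\qquad A_K=A+BK_0 .$$

From now on we use $P^{1/2}x$ as the state, and put $\omega=2n/\sqrt\gamma$. Then
$$\|A_K\|\le r,\qquad\|K_0\|\le1,\qquad\mathbb B\subset\mathcal X\subset\omega\mathbb B .$$
The change of coordinates reduces the margin by a factor of at most $\omega$, and the feedback by a factor of at most two. So $(A_K,B)$ has margin $\mu/(2\omega)$ at every $\lambda$.

*Splitting off the inputs.* Let $0<\beta\le\gamma/\sqrt n$, to be fixed below. By the singular value decomposition, there are orthonormal coordinates $x=(\xi,y)$ and $u=(u',u'')$ in which
$$Bu=(\Sigma u',\ B''u''),$$
where $\Sigma$ is square and diagonal with entries at least $\beta$, and $\|B''\|<\beta$. Let $Rv=(v,0)$. Let $[C,\ A']$ be the rows of $A_K$ that belong to $y$, and put $\varepsilon=\gamma/(16\sqrt n)$.

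We now find $F$, $T_2$ and a matrix $J$ of the form in Theorem 1 such that
$$\|F\|\le\varepsilon,\qquad\|T_2^{-1}(A'+CF)T_2-J\|\le\varepsilon,\qquad\|J\|\le1-\gamma/4 .$$
There is one construction for each bound of the theorem.

- *First bound.* Take $\beta=\gamma/\sqrt n$ and $F=0$. Apply Theorem 1 to $A'/r$ with parameters $\gamma/4$ and $\varepsilon$, and multiply by $r$. Then $\operatorname{cond}(T_2)\le\exp(c\gamma^{-2}\log^2(2n/\gamma))$.
- *Second bound, for $\mu>0$.* Take $\beta=\gamma\mu/(4\omega)$. Testing the margin of $(A_K,B)$ on row vectors $(0,v)$ shows that $(A',C)$ has margin $\mu/(2\omega)-\beta\ge\mu/(4\omega)$ at every $\lambda$. Lemma 1 applies and gives $\operatorname{cond}(T_2)\le4\omega G/\mu\le(2n/\gamma)^c/\mu$.

Normalize $\|T_2\|=1$ and write $\kappa_2=\|T_2^{-1}\|$, with $\kappa_2=1$ if $y$ is empty. Define $z=(z',z'')$ and the feedback by
$$z'=\frac{\kappa_2}{\varepsilon}(\xi-Fy),\qquad z''=T_2^{-1}y,\qquad K=K_0-R\Sigma^{-1}[I,\ -F]A_K .$$
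Then $\|T\|\le2$, $\|T^{-1}\|\le2\kappa_2/\varepsilon$ and $\|K\|\le3/\beta$. With $u=Kx+Rv$, the dynamics are
$$z'^{+}=\frac{\kappa_2}{\varepsilon}\Sigma v+e',\qquad z''^{+}=T_2^{-1}(A'+CF)T_2\,z''+\frac{\varepsilon}{\kappa_2}T_2^{-1}Cz'+e'' .$$
The state matrix is within $2\varepsilon$ of $\operatorname{blkdiag}(0,J)$.

*The local sets.* Let each rotation block of $J$ be one subsystem, and let every other coordinate of $z$ be a scalar subsystem. Since $\Sigma$ is diagonal, the dynamics have the form (4).

Each block row of $\operatorname{blkdiag}(0,J)$ has at most one nonzero block, of norm at most $1-\gamma/4$. So if $v=0$ and $\|z_j\|\le\varrho$ for all $j$, then
$$\|z_i^+\|\le(1-\gamma/4+2\varepsilon\sqrt n)\varrho+\|e_i\|=(1-\gamma/8)\varrho+\|e_i\| .$$
Take $\varrho=\beta/(12\sqrt n)$. Let $\mathcal Z_i$, $\mathcal E_i$ and $\mathcal V_i$ be the balls of radius $\varrho$, $\gamma\varrho/8$ and $1/(2\sqrt n)$, respectively. We check the three conditions of Problem 1.

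1. Separable invariance holds with $v_i=0$, by the last display.
2. We have $T\mathcal Z\subset(\beta/6)\mathbb B\subset\mathcal X$ and $KT\mathcal Z\oplus R\mathcal V\subset\frac12\mathbb B\oplus\frac12\mathbb B\subset\mathcal U$.
3. For $\kappa=16\kappa_2\omega/(\varepsilon\gamma\varrho)$, we have $T^{-1}\mathcal X\subset(2\kappa_2\omega/\varepsilon)\mathbb B\subset\kappa\mathcal E$. Every $u\in\mathcal U$ satisfies $u'\in2n\mathcal V\subset\kappa\mathcal V$ and $\|B''u''\|\le\beta\sqrt n\le\gamma$. Hence $B\mathcal U\subset\kappa BR\mathcal V\oplus\gamma\mathcal X$.

Finally, $\kappa\le(2n/\gamma)^c\kappa_2/\beta$. Inserting the two choices of $\beta$ and $\kappa_2$ gives the two bounds. ∎

## References

[1] P. Nilsson and N. Ozay, "Synthesis of separable controlled invariant sets for modular local control design," *Proc. American Control Conference*, 2016.

[2] S. V. Raković, B. Kern and R. Findeisen, "Practical set invariance for decentralized discrete time systems," *Proc. IEEE Conference on Decision and Control*, 2010.

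[3] K. Ghasemi, S. Sadraddini and C. Belta, "Compositional synthesis via a convex parameterization of assume-guarantee contracts," *Proc. Hybrid Systems: Computation and Control*, 2020.

[4] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press.

[5] Z. Sun, B. D. O. Anderson and W. Chen, "A note on real similarity to a diagonal dominant matrix," arXiv:2302.11678.

[6] F. Tahir and I. M. Jaimoukha, "Low-complexity polytopic invariant sets for linear systems subject to norm-bounded uncertainty," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[7] J. W. Demmel, "A numerical analyst's Jordan canonical form," Ph.D. thesis, UC Berkeley, 1983.

[8] E. B. Davies, "Approximate diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2007.

[9] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, "Gaussian regularization of the pseudospectrum and Davies' conjecture," arXiv:1906.11819.

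[10] V. Jain, A. Sah and M. Sawhney, "On the real Davies' conjecture," arXiv:2005.08908.

[11] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," arXiv:1912.08805.

[12] A. Sankar, D. A. Spielman and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[13] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[14] R. Eising, "Between controllable and uncontrollable," *Systems & Control Letters*, vol. 4, 1984.
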